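# Generic Ties Persist: A Short Proof of the Robustness and Correctness of LexiCan

Claude

*Autonomous unpublished manuscript*

## Abstract

LexiCan puts a labeled 3D point cloud in a canonical pose by a sequence of lexicographic comparisons. Sanchez et al. (2026) proved that it is locally Lipschitz almost everywhere, for every numerical tolerance, by repeatedly partitioning the input space into regions of real analyticity. We prove the same theorem by following one run of the algorithm on one generic input. An elementary identity for the sign of $a+b\sqrt g$ shows that every comparison in that run, ties included, has the same outcome on all nearby inputs. The proof uses no partition and no theory of analytic functions. We also give a short proof that the exact map is a canonicalization on all inputs.

## 1 Introduction

A point cloud describes the same object after its points are renumbered or the whole cloud is rotated. A canonicalization removes this freedom by choosing one cloud from each orbit, so any model applied afterwards is invariant. In general the choice cannot be continuous (Dym et al., 2024), which leaves regularity at almost every input as a natural goal. Sanchez et al. (2026) reach this goal for their canonicalization, LexiCan. Their Theorem 1 says that both the exact map and its version with a tolerance are locally Lipschitz almost everywhere.

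The difficulty is that ties cannot simply be discarded as a null set. LexiCan projects the cloud along one of its points. The projected radius of that point is $\sqrt0$ on every input, and in a centered cloud of three points the other two projected radii are always equal. The original proof handles this by an induction over all possible decisions. After each decision it covers almost all inputs by countably many connected open sets on which everything computed so far is real analytic. It applies the zero-set theorem for analytic functions (Mityagin, 2020) on each set, and it refines the cover further for norms, angular charts and the scale of the cloud.

We instead remove a single null set, defined by polynomials, before the algorithm starts. Our contributions are as follows.

1. **Robustness from one run.** Outside this null set, a tie that holds at an input holds on a neighborhood of it (Lemma 3). The whole run is therefore locally unchanged. This proves the robustness theorem for every number of points, every labeling, both groups and every tolerance (Theorem 1).

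2. **Correctness from the orbit.** We express the exact output by a formula that mentions only the orbit of the input. Invariance and orbit membership follow together (Theorem 2).

Theorem 1, Lemma 1 and Theorem 2 correspond to the results with the same numbers in Sanchez et al. (2026). We use their construction but none of their results. We do not revisit their linear-time scan for least cyclic shifts or their runtime bounds.

## 2 Related Work

**Point cloud canonicalization.** The construction studied here is due to Sanchez et al. (2026). It builds on the circular words of Wolter et al. (1985) and the least cyclic shifts of Booth (1980). Our proof of Lemma 1 condenses the original argument that a planar pose can be rebuilt from its word. Our proof of Theorem 2 uses the familiar view of a frame as an invariant set of poses (Puny et al., 2022).

**Regularity of branching programs.** Analytic partitions are a standard route to almost-everywhere differentiability of programs (Zhou et al., 2019; Mak et al., 2021), and the original proof of Theorem 1 is of this kind. The closest precedent for our argument is Lemma 2.1 of Calvert et al. (2011). It shows that a machine with rational operations repeats its run near any input whose coordinates are algebraically independent over the machine's constants. We follow that idea and prove the version we need, which must also allow square roots, angles and rounding.

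**Radical expressions.** Deciding signs by repeated squaring, and representing angles by points on the circle, are classical devices of exact geometric computation. Tulone et al. (2001) use a related principle to test identities between radical expressions at random inputs.

## 3 Preliminaries

A labeled point cloud is a list $P=((\mathbf x_i,\ell_i))_{i=1}^n$ with $\mathbf x_i\in\mathbb R^3$ and labels $\ell_i$ in a totally ordered set. All clouds are centered, meaning $\sum_i\mathbf x_i=0$. We write $R=\max_i\|\mathbf x_i\|$.

Order the labels that occur in $P$ by increasing frequency, using the given order when frequencies agree. The *rank* $a_i$ is the position of $\ell_i$ in this order.

For $\kappa\in\{\mathrm{SO},\mathrm O\}$, the group $G^\kappa=\mathfrak S_n\times\kappa(3)$ acts by

$$(\pi,U)\cdot P=\bigl((U\mathbf x_{\pi^{-1}(i)},\,\ell_{\pi^{-1}(i)})\bigr)_{i=1}^n .$$

The action preserves label frequencies, so the bijection between labels and ranks is the same throughout an orbit.

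**Definition 1 (Canonicalization).** *A map $\mathcal C$ is a canonicalization for a group $G$ if $\mathcal C(P)\in G\cdot P$ and $\mathcal C(g\cdot P)=\mathcal C(P)$ for all $P$ and all $g\in G$.*

With $n$ and the labels fixed, the centered clouds form a vector space $\mathcal X$. We use the coordinates $\xi=(\mathbf x_1,\dots,\mathbf x_{n-1})\in\mathbb R^{3n-3}$, their Lebesgue measure, and the metric $d_\infty(P,P')=\max_i\|\mathbf x_i-\mathbf x_i'\|$. The Earth Mover's Distance, $\mathrm{EMD}$, is the least mean distance between matched points over all label-preserving matchings.

## 4 LexiCan and Its Guarantees

We recall the construction and state the main theorem. The proofs are in Appendix A.

### 4.1 Canonicalization Around a Fixed Axis

Give the points of a cloud $Y$ cylindrical coordinates $(\rho,\phi,h)$ about the $z$-axis.

**(1)** Sort the points off the axis lexicographically by $(\phi,a,\rho,h)$, where $\phi\in[0,2\pi)$.

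**(2)** Give each such point a gap $\delta$, equal to the angle of its cyclic successor minus its own angle, with $2\pi$ added for the last point.

**(3)** The letters $(a,\rho,\delta,h)$ form a word $W(Y)$. Let $W_{\min}(Y)$ be its lexicographically least cyclic shift.

**Rotations.** To obtain $c^{\mathrm{SO}}(Y)$, rotate $Y$ about the axis until the first point of $W_{\min}(Y)$ has angle $\pi/2$. Then sort all points by $(a,x,y,z)$.

**Reflections.** Let $\overline Y$ be the mirror image of $Y$ under $y\mapsto-y$. Compare $W_{\min}(Y)$ with $W_{\min}(\overline Y)$ by reading all ranks, then all gaps, all radii and all heights. This is a total order on words of a given length. Set $c^{\mathrm O}(Y)=c^{\mathrm{SO}}(\overline Y)$ if the second word is smaller, and $c^{\mathrm O}(Y)=c^{\mathrm{SO}}(Y)$ otherwise.

If every point lies on the axis, both maps only sort. The planar construction is the case in which all heights vanish.

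### 4.2 Canonicalization in Three Dimensions

If $R=0$, LexiCan sorts the points by label. Otherwise, let $\Pi(P)$ be the set of *poles*: the indices of least rank among those with $\|\mathbf x_p\|=R$. For each pole $p$, choose $A_p\in\mathrm{SO}(3)$ with $A_p\mathbf x_p=R\mathbf e_3$. The output is

$$\mathcal C_3^\kappa(P)=\min_{p\in\Pi(P)}c^\kappa(A_pP), \tag{1}$$

where clouds are compared lexicographically as lists of tuples $(a,x,y,z)$. Theorem 2 shows that this is a canonicalization for $G^\kappa$, whatever the choice of the $A_p$.

### 4.3 The Algorithm with a Tolerance

The algorithm builds $A_p$ by cross products and normalization from $\mathbf u=\mathbf x_p/\|\mathbf x_p\|$ and the coordinate vector at which $\mathbf u$ has its smallest absolute entry.

For a tolerance $\eta>0$, the map $\widehat{\mathcal C}^\kappa_{3,\eta}$ carries out the construction with binned comparisons. A length or coordinate $t$ has the integer key $Q_\eta(t/R)$, and an angle $\theta$ has the key $Q_\eta(\theta)$, where

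$$Q_\eta(s)=\bigl\lfloor s/\eta+\tfrac12+\beta\bigr\rfloor,\qquad \beta=(\sqrt5-2)/2 .$$

Any other comparison is exact, and ties are resolved by fixed deterministic rules. For $\eta=0$ there is no binning, so $\widehat{\mathcal C}^\kappa_{3,0}=\mathcal C^\kappa_3$. As in the original theorem, arithmetic is exact and integer keys are unbounded.

Thus the algorithm is deterministic and halts on every input. Starting from the coordinates and finitely many constants, it handles real numbers only through the following operations.

- **Scalars:** $+,-,\times,\div,\sqrt{\ }$ and comparison.
- **Angles:** the polar angle of a nonzero planar vector, sums, differences, reduction modulo $2\pi$, comparison of two angles, and the scalars $\cos\theta$ and $\sin\theta$.
- **Bins:** $Q_\eta$ applied to a scalar or an angle.

Everything else concerns indices, labels and integer keys. Our proof needs only this description. In particular, it does not depend on which comparisons are binned, how ties are resolved, or how sorting and least cyclic shifts are implemented.

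### 4.4 Robustness of the Algorithm

**Theorem 1 (LexiCan is locally Lipschitz almost everywhere).** *Let $n\ge1$, the labels, $\kappa\in\{\mathrm{SO},\mathrm O\}$ and $\eta\ge0$ be given. For almost every $P_0\in\mathcal X$ there are $r>0$ and $L<\infty$ such that*

$$\mathrm{EMD}\bigl(\widehat{\mathcal C}^\kappa_{3,\eta}(P),\,\widehat{\mathcal C}^\kappa_{3,\eta}(P')\bigr)\le L\,d_\infty(P,P')$$

*whenever $P,P'\in\mathcal X$ lie within $d_\infty$-distance $r$ of $P_0$. In particular, $\widehat{\mathcal C}^\kappa_{3,\eta}$ is continuous almost everywhere.*

The proof has three steps. Storing angles on the unit circle leaves only arithmetic, square roots and sign tests (Lemma 2). At a generic input, every formula made of these operations has locally constant sign (Lemma 3). Hence nearby inputs have the same run, and their outputs are given by the same smooth formulas.

## 5 Conclusion and Future Work

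The robustness of LexiCan follows from the fact that ties at a generic input persist nearby. Its correctness follows from the fact that its candidate poses depend only on the orbit. Like the original theorem, Theorem 1 concerns exact arithmetic and gives no lower bound on $r$. Bounding $r$ and accounting for roundoff are left to future work.

## Appendix A: Proofs of Technical Results

Section A.2 contains the whole proof of Theorem 1 and can be read first.

### A.1 Correctness

Let $S^\kappa=\{(\pi,U)\in G^\kappa:U\mathbf e_3=\mathbf e_3\}$. This group is generated by the permutations, the rotations about the $z$-axis and, when $\kappa=\mathrm O$, the reflection $Y\mapsto\overline Y$.

**Lemma 1 (Correctness around a fixed axis).** *The map $c^\kappa$ is a canonicalization for $S^\kappa$.*

*Proof.* By construction, $c^\kappa(Y)\in S^\kappa\cdot Y$.

The output is determined by the selected word and the multiset of labeled points on the axis. Indeed, letter $t$ of that word gives the label, radius and height of an output point whose angle is $\pi/2+\delta_0+\dots+\delta_{t-1}$, and the final sort fixes the order. In particular, tied choices give the same output.

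The group $S^\kappa$ does not move points on the axis, so it remains to check that it preserves the selected word. A permutation leaves $W(Y)$ and $W(\overline Y)$ unchanged. A rotation turns $Y$ and $\overline Y$ by opposite angles, which shifts both words cyclically. Neither operation changes $W_{\min}(Y)$ or $W_{\min}(\overline Y)$. The reflection exchanges these two words and so preserves the smaller one. ∎

**Theorem 2 (Correctness in three dimensions).** *The map $\mathcal C_3^\kappa$ does not depend on the choice of the $A_p$ and is a canonicalization for $G^\kappa$.*

*Proof.* The case $R=0$ is immediate. For $R>0$, call a cloud *upright* if one of its poles lies on the positive $z$-axis. Each $A_pP$ in (1) is upright.

Conversely, let $Y=(\pi,U)\cdot P$ be upright. The action preserves norms and ranks, so $U\mathbf x_p=R\mathbf e_3=A_p\mathbf x_p$ for some $p\in\Pi(P)$. Then $(\pi,UA_p^{-1})$ lies in $S^\kappa$ and sends $A_pP$ to $Y$. Lemma 1 gives $c^\kappa(Y)=c^\kappa(A_pP)$. Hence

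$$\mathcal C_3^\kappa(P)=\min\{\,c^\kappa(Y):Y\in G^\kappa\cdot P\text{ is upright}\,\}.$$

The right side belongs to the orbit of $P$ and depends only on that orbit. ∎

### A.2 Robustness

Fix $n$, the labels, $\kappa$ and $\eta$. Signs take the three values $-1,0,1$.

**Lemma 2 (Removing bins and angles).** *There is a countable field $K\subset\mathbb R$ such that the algorithm can be carried out using only $+,-,\times,\div,\sqrt{\ }$ and sign tests on real numbers, starting from $\xi$ and constants in $K$.*

*Proof.* **Bins.** If $\eta>0$, put $t_k=(k+\frac12-\beta)\eta$. Then $Q_\eta(s)=k$ exactly when $t_{k-1}\le s<t_k$. Trying $k=0,\pm1,\pm2,\dots$ finds $Q_\eta(s)$ after finitely many comparisons with constants.

**Angles.** Store an angle $\theta\in\mathbb R$ as $(m,z)$, where $m=\lfloor\theta/2\pi\rfloor$ is an integer and $z=\cos\theta+i\sin\theta$ is a pair of reals.

- The polar angle of a nonzero vector $v\in\mathbb C$ is $(0,v/|v|)$. Reduction modulo $2\pi$ sets $m=0$. Cosine and sine are read from $z$.
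- To compare two angles, first compare their integers $m$. If these agree, an angle with $\sin\theta\ge0$ precedes one with $\sin\theta<0$. Within the first class the larger cosine comes first, and within the second the smaller cosine comes first.
- The difference of $(m,z)$ and $(m',w)$ is $(m-m'-b,\ z\overline w)$, where $b=1$ if $(0,z)<(0,w)$ and $b=0$ otherwise. A sum is $\theta-(0-\theta')$.

Only countably many constants now occur: the original ones, the $t_k$, and their cosines and sines. Let $K$ be the field they generate. ∎

Call $P_0\in\mathcal X$ *generic* if no nonzero polynomial in $K[\xi]$ vanishes at $P_0$. Almost every cloud is generic, because $K[\xi]$ is countable and a nonzero polynomial has a null zero set. The latter fact follows from Fubini's theorem and induction on the number of variables: wherever the leading coefficient in the last variable is nonzero, there are only finitely many roots in that variable.

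**Lemma 3 (Generic signs persist).** *Let $P_0$ be generic. Let $f$ be a formula built from $\xi$ and elements of $K$ by $+,-,\times,\div,\sqrt{\ }$, with no zero denominator or negative radicand at $P_0$. Then $f$ is defined, smooth and of constant sign on a neighborhood of $P_0$.*

*Proof.* Identify functions that agree near $P_0$. Call a function *steady* if it is smooth and has constant sign near $P_0$. Every member of the ring $K[\xi]$ is steady, since it is either the zero polynomial or nonzero at $P_0$.

Evaluate $f$ one operation at a time, enlarging this ring at each division or square root. It suffices to show that if a ring $\mathcal A\supseteq K[\xi]$ consists of steady functions and $g\in\mathcal A$, then each enlargement below also consists of steady functions.

**Adjoining $1/g$ when $g(P_0)\ne0$.** The new members are $a/g^k$ with $a\in\mathcal A$. They are steady because $a$ and $g$ are.

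**Adjoining $\sqrt g$ when $g(P_0)=0$.** Since $g$ is steady, it vanishes near $P_0$. So $\sqrt g=0$, and the ring is unchanged.

**Adjoining $\sqrt g$ when $g(P_0)>0$.** The new members are $a+b\sqrt g$ with $a,b\in\mathcal A$, and they are smooth near $P_0$. Because $t\mapsto t|t|$ is odd and strictly increasing,

$$\operatorname{sgn}\bigl(a+b\sqrt g\bigr)=\operatorname{sgn}\bigl(a|a|+b|b|\,g\bigr).$$

Near $P_0$ we have $|a|=\pm a$ and $|b|=\pm b$ with fixed signs. Hence $a|a|+b|b|g$ lies in $\mathcal A$, and its sign is constant near $P_0$. ∎

**Proof of Theorem 1.** Let $P_0$ be generic, and run the algorithm on $P_0$ in the form given by Lemma 2. The run is finite, and each real number it computes is the value at $P_0$ of a formula as in Lemma 3. Choose a closed $d_\infty$-ball $B$ about $P_0$, of radius $r>0$, such that these finitely many formulas are all smooth and of constant sign on a neighborhood of $B$.

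Every $P\in B$ has the same run as $P_0$. Otherwise, at the first step where the runs differ, they would test the same formula and obtain different signs. So on $B$ the $i$-th output point is a smooth function $F_i(P)$, and its label is fixed.

Since $B$ is compact and convex, the mean value inequality gives a common Lipschitz constant $L$ for $F_1,\dots,F_n$. Matching the two outputs row by row yields, for $P,P'\in B$,

$$\mathrm{EMD}\bigl(\widehat{\mathcal C}^\kappa_{3,\eta}(P),\,\widehat{\mathcal C}^\kappa_{3,\eta}(P')\bigr)\le\frac1n\sum_{i=1}^n\|F_i(P)-F_i(P')\|\le L\,d_\infty(P,P').$$

In particular, the map is continuous at every generic cloud, and hence almost everywhere. ∎
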